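\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\LB}{\mathrm{AoS}_{\mathrm{LB}}}
\allowdisplaybreaks

\begin{document}
\title{Short Proofs of the Lower Bound and the Whittle Index for Age of Synchronization in Wireless Broadcast Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work revisits the network of Tang, Wang, Tang and Song, in which a base station delivers Bernoulli updates to $N$ users over erasure channels so as to minimize the Age of Synchronization (AoS). Short, self-contained proofs are given for the two results behind their conclusions, for all parameter values. The AoS lower bound, with a misprint corrected, follows from one inequality for the distribution of the age. The threshold structure of the decoupled average-cost problem, its indexability and the Whittle index follow together from one identity. Their remaining theorem, the switching structure of the discounted optimal policy, is shown to be false for a network with four users. It is proved here for two users, and for a user with the best channel when $N$ is arbitrary.
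\end{abstract}

\section{Introduction}

Caches, replicated databases and alarm systems keep copies of sources that change at random times. The \emph{Age of Synchronization} (AoS) of a copy is the time for which it has been out of date \cite{zhong}. If the source changes in every slot, the AoS reduces to the Age of Information (AoI).

Tang \emph{et al.} \cite{tang} studied AoS scheduling over unreliable channels. Their main conclusion is that a Whittle index policy performs, in simulation, close to a universal lower bound. It rests on their Theorem~1, which is the bound, and their Theorem~3 with its corollaries, which give the threshold structure, indexability and the index. Their Theorem~2 asserts a switching structure for the exact optimal policy. We keep this numbering.

The lower bound in \cite{tang} follows the sample-path method of Kadota \emph{et al.} \cite{kadota}, also used in \cite{kadotamodiano,banerjee}. That method cuts a path into inter-delivery intervals, sets starving policies aside, and applies the strong law and Fatou's lemma. The index in \cite{tang} takes four steps: discounted value iteration, a vanishing discount limit, the stationary law of each threshold policy, and the solution of the Bellman equation for an assumed threshold. Analyses of threshold policies for related AoI models appear in \cite{kadota,hsu,tripathi}. Ni\~no-Mora \cite{nino} obtains threshold optimality and indexability simultaneously in such a model, by computing marginal work and cost and invoking a general theorem on partial conservation laws. The switching structure is known for AoI with error-free transmission \cite{hsumodiano}. With packet loss, Chen \emph{et al.} \cite{chen} prove it for two sensors, and for more sensors at large ages.

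Our aim is to remove the intermediate steps. The contributions are the following:
\begin{itemize}
\item We prove the lower bound by one inequality that holds at every finite horizon. No renewal intervals, limit theorems or restrictions on starvation are needed, and the error term is an explicit $O(1/T)$.
\item We prove threshold optimality, indexability and the index formula by checking one identity. No discounting, value iteration, stationary law or general indexability theorem is needed.
\item We show that the switching theorem cannot be proved as stated, because it fails for $N=4$. We prove it for $N=2$, the case argued in \cite{tang}, and for a user with the largest success probability when $N$ is arbitrary. The remaining users in the case $N=3$ are not decided here.
\end{itemize}

Section~II gives the model and the lower bound, Section~III treats the switching structure, Section~IV derives the index, and Section~V concludes. The proofs in Sections~II and~IV use nothing from Section~III or the appendices.

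\emph{Notations:} We write $y^+=\max\{y,0\}$ and $\mathbf{e}_n$ for the $n$-th unit vector. The user subscript is dropped when one user is considered.

\section{System Overview}

\subsection{Network Model}
Time is slotted, $t=0,1,\dots$. Source $n\in\{1,\dots,N\}$ changes in slot $t$ if $\Lambda_n(t)=1$, where $\Lambda_n(t)$ is Bernoulli with mean $\lambda_n\in(0,1]$. The base station transmits to user $n$ if $u_n(t)=1$ and not if $u_n(t)=0$, subject to $\sum_nu_n(t)\le1$. A transmission to user $n$ succeeds with probability $p_n\in(0,1]$. All source changes and channel outcomes are independent.

Call slot $t$ a \emph{reset} for user $n$ if its AoS $s_n(t)$ is zero or a transmission to it succeeds. The dynamics of \cite{tang} then read
\begin{equation}\label{eq:dyn}
s_n(t+1)=\begin{cases}\Lambda_n(t),&\text{slot $t$ is a reset},\\ s_n(t)+1,&\text{otherwise}.\end{cases}
\end{equation}
Throughout, $m_n=(1-\lambda_n)/\lambda_n$.

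\subsection{Problem Formulation}
A \emph{policy} may randomize and may use the whole past, but not the source changes or channel outcomes of the current or later slots. Starting from $\bs(0)=\mathbf 0$, the goal is to minimize, as $T\to\infty$,
\[
J_T(\pi)=\frac1{NT}\sum_{t=1}^T\sum_{n=1}^N\E_\pi[s_n(t)].
\]

\subsection{Lower Bound of AoS}
For $\gamma>0$ and $\mu\ge0$ define
\begin{align*}
f_n(\gamma)&=\frac\gamma2\Big[\Big(\frac1\gamma-m_n\Big)^2+\Big(\frac1\gamma-m_n\Big)\Big],\\
c_n(\mu)&=m_n^2-m_n+2N\mu/p_n,\\
\Gamma_n(\mu)&=\big(\max\{c_n(\mu),\lambda_n^{-2}\}\big)^{-1/2}.
\end{align*}
The function $\Gamma_n$ is continuous, equals $\lambda_n$ at $0$, and tends to $0$ at infinity. If $\sum_n\lambda_n/p_n>1$, choose $\mu^*$ with $\sum_n\Gamma_n(\mu^*)/p_n=1$. Otherwise let $\mu^*=0$. Put $\gamma_n^*=\Gamma_n(\mu^*)$.

\begin{theorem}\label{th:lb}
Let $\LB=\frac1N\sum_nf_n(\gamma_n^*)$. For every policy $\pi$ started from $\bs(0)=\mathbf 0$ and every $T\ge1$,
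\[
J_T(\pi)\ge\LB-\frac{\mu^*}{T}\sum_{n=1}^N\frac1{p_n}.
\]
In particular, $\liminf_{T\to\infty}J_T(\pi)\ge\LB$.
\end{theorem}

\begin{IEEEproof}
Fix a user. Let $q_k=\frac1T\sum_{t=1}^T\Pr(s(t)=k)$, and let $\rho\in(0,1]$ be the expected fraction of resets among slots $0,\dots,T-1$. By \eqref{eq:dyn}, $\gamma:=q_1=\lambda\rho$ lies in $(0,\lambda]$, and $q_0=(1-\lambda)\rho=m\gamma$. An age $k+1\ge2$ can only follow age $k$, so $\gamma=q_1\ge q_2\ge\cdots$. Hence
\begin{equation}\label{eq:key}
(1-m\gamma)^2=\sum_{j,k\ge1}q_jq_k\le\gamma\sum_{k\ge1}(2k-1)q_k,
\end{equation}
because $2k-1$ ordered pairs have maximum $k$. Since $\sum_{k\ge1}q_k=1-m\gamma$, this says that the mean age $\sum_kkq_k$ is at least $f(\gamma)$.

A reset needs age zero or a success, so $T\rho\le1+Tq_0+p\sum_{t<T}\E[u(t)]$. As $\gamma=\rho-q_0$, summing over the users gives
\[
\sum_n\frac{\gamma_n}{p_n}\le1+\frac1T\sum_n\frac1{p_n}.
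\]
Finally, the function
\[
f_n(\gamma)+\frac{N\mu^*\gamma}{p_n}=\frac12\Big(\frac1\gamma+c_n(\mu^*)\gamma+1-2m_n\Big)
\]
is minimized over $(0,\lambda_n]$ at $\gamma_n^*$. Therefore $J_T(\pi)\ge\LB+\mu^*\sum_n(\gamma_n^*-\gamma_n)/p_n$. The claim follows since $\mu^*\sum_n\gamma_n^*/p_n=\mu^*$.
\end{IEEEproof}

The proof uses the bandwidth constraint only in expectation. The observation that no age is visited more often than deliveries occur is not new; see \cite{li} for a continuous-time form.

\emph{Remark:} For $c_n>0$ we have $\gamma_n^*=\min\{c_n^{-1/2},\lambda_n\}$. The statement in \cite{tang} prints $\max$, which conflicts with the constraint $\gamma_n\le\lambda_n$ of the program solved in its Appendix~A. Our $\LB$ is the value of that program. Nothing is lost by the correction. The printed formula has a solution $\mu^*\ge0$ only if $\sum_n\lambda_n/p_n\le1$, and it then gives at most $\LB$, because $f_n$ is nonincreasing on $(0,c_n^{-1/2}]$.

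\section{Markov Decision Process}
Fix a discount factor $\alpha\in(0,1)$ and the one-step cost $C(\bs)=\frac1N\sum_ns_n$. Action $a\in\{1,\dots,N\}$ serves user $a$. Action $0$ idles, and we put $p_0=0$.

Let $\hat s_n=s_n+1$ if $s_n>0$, and $\hat s_n=\Lambda_n$ otherwise. Thus $\hat s_n\ge\Lambda_n$, and $\hat s_n$ is nondecreasing in $s_n$. Let $R_a$ replace coordinate $a$ by $\Lambda_a$, with $R_0$ the identity. The mean of a function $v$ after action $a$ is
\[
K_av(\bs)=\E\big[(1-p_a)v(\hat\bs)+p_av(R_a\hat\bs)\big].
\]
Costs grow at most linearly in time, so the standard discounted theory applies \cite[Sec.~6.10]{puterman}. The iterates of $v\mapsto C+\alpha\min_aK_av$ from $v=0$ converge pointwise to the value function $V_\alpha$, and the optimal actions are the minimizers of $K_aV_\alpha$. By induction, all iterates are nondecreasing.

\subsection{Characterization of the Optimal Structure}

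\begin{lemma}\label{le:mono}
If $v$ is nondecreasing, $j\ne n$ and $p_j\le p_n$, then $K_nv-K_jv$ is nonincreasing in $s_n$.
\end{lemma}
\begin{IEEEproof}
The difference is the mean of $p_nv(R_n\hat\bs)-(p_n-p_j)v(\hat\bs)-p_jv(R_j\hat\bs)$, whose first term does not depend on $s_n$.
\end{IEEEproof}

\begin{lemma}\label{le:two}
If $N=2$ and $p_1\le p_2$, then $K_1V_\alpha-K_2V_\alpha$ is nonincreasing in $s_1$.
\end{lemma}
Lemma~\ref{le:two} is proved in Appendix~\ref{ap:two}.

\begin{theorem}\label{th:switch}
Suppose that $N=2$ or that $p_n=\max_jp_j$. If action $n$ is optimal at $\bs$, then it is optimal at $\bs+z\mathbf e_n$ for every integer $z\ge0$.
\end{theorem}
\begin{IEEEproof}
By the two lemmas, $K_nV_\alpha-K_jV_\alpha$ is nonincreasing in $s_n$ for every action $j$.
\end{IEEEproof}

\subsection{Failure of the Structure in General}
In \cite{tang} this conclusion is asserted for all $N$ and $n$. It is derived from \cite[Lemma~3]{tang}, which claims that $V_\alpha$ is submodular. That lemma is false. For $N=2$ and $p_n=\lambda_n=1$, serving the older user minimizes the cost of every slot, so for $s_1,s_2\ge1$,
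\[
2V_\alpha(\bs)=s_1+s_2+\alpha\big(\min\{s_1,s_2\}+2\big)+\frac{3\alpha^2}{1-\alpha}.
\]
Hence $V_\alpha(2,2)+V_\alpha(1,1)>V_\alpha(1,2)+V_\alpha(2,1)$. Appendix~\ref{ap:counter} shows that the general theorem fails as well.

\begin{proposition}\label{pr:counter}
For $N=4$ and all $\lambda_n=1$, there exist $\alpha$, $p_1,\dots,p_4$, a state $\bs$ and $z\ge1$ such that action $4$ is the only optimal action at $\bs$ but is not optimal at $\bs+z\mathbf e_4$.
\end{proposition}

\section{Index-Based Heuristic}

\subsection{Decoupled Sub-Problem}
Whittle's relaxation \cite{whittle} replaces the bandwidth constraint by a charge $W\ge0$ per transmission. Each user then becomes a bandit that is \emph{active} ($u=1$) or \emph{passive} ($u=0$). It minimizes the average cost $\limsup_TC_T/T$, where
\[
C_T=\sum_{t<T}\E[s(t)+Wu(t)].
\]

\begin{definition}
The bandit is indexable if the set of states in which the passive action is optimal grows with $W$. The Whittle index of a state is the charge at which both actions are optimal there.
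\end{definition}
As usual, the optimal actions in a state are read from the average-cost Bellman equation, which we now solve explicitly.

\subsection{Proof of Indexability}
The function
\[
G(x)=m+(1+pm)x+p\sum_{k\ge1}(x-k)^+
\]
is an increasing bijection of $\mathbb R$. Given $W$, let $x=G^{-1}(W)$ and $g=x+1/p$. For integers $s\ge0$ put
\begin{gather*}
D(s)=x-s+p\sum_{k>s}(x-k)^+,\\
h(0)=-g,\qquad h(s+1)=\frac{W-D(s)}{p}.
\end{gather*}

\begin{lemma}\label{le:id}
Let $s'$ be the state that follows $s$ under action $u$. Then
\begin{equation}\label{eq:id}
s+Wu+\E[h(s')]=g+h(s)+r(s,u),
\end{equation}
where $r(0,u)=Wu$ and $r(s,u)=(s-x)^++uD(s)$ for $s\ge1$.
\end{lemma}
\begin{IEEEproof}
Since $W-D(0)=pmg$, we have $h(1)=mg$. So $h$ has mean $\lambda mg-(1-\lambda)g=0$ after a reset, which settles $s=0$. For $s\ge1$ the left side is
\[
s+Wu+(1-pu)h(s+1)=s+h(s+1)+uD(s).
\]
Now use $h(s+1)=h(s)+1/p+(x-s)^+$ and $s+(x-s)^+=x+(s-x)^+$.
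\end{IEEEproof}

\begin{theorem}\label{th:index}
Let $p,\lambda\in(0,1]$ and $W\ge0$. Put $I(0)=0$ and
\begin{equation}\label{eq:index}
I(s)=m+(1+pm)s+\frac{p\,s(s-1)}2,\qquad s\ge1.
\end{equation}
From any initial state, a policy that is active whenever $I(s)>W$ and passive whenever $I(s)<W$ minimizes the average cost among all policies, and the minimum is $g$. Conversely, every optimal policy obeys this rule outside a vanishing expected fraction of the slots. Thus the optimal policy has a threshold structure, the bandit is indexable, and $I$ is its Whittle index.
\end{theorem}

\begin{IEEEproof}
Let $s\ge1$. Then $I(s)=G(s)$, so $I(s)-W$ has the sign of $s-x$. If $s<x$, then $r(s,0)=0<r(s,1)$. If $s\ge x$, then $D(s)=x-s$, so $r(s,1)=0$ and $r(s,0)=s-x$. Together with $r(0,u)=Wu$, this shows that $r\ge0$, with equality exactly for the actions that the rule allows. By \eqref{eq:id}, the pair $(g,h)$ solves the Bellman equation, and these actions are its minimizers.

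Summing \eqref{eq:id} under any policy gives
\begin{equation}\label{eq:sum}
C_T+\E[h(s(T))]=Tg+h(s(0))+\sum_{t<T}\E[r(s(t),u(t))].
\end{equation}
The function $h$ is bounded below, so the rule achieves $C_T\le Tg+O(1)$. The age climbs in unit steps, so $s(T)\le s(0)+1+(2\sum_{t<T}s(t))^{1/2}$. Since $h$ grows linearly, Jensen's inequality gives $\E[h(s(T))]=O(1+\sqrt{C_T})$. Hence \eqref{eq:sum} yields $\liminf C_T/T\ge g$ for every policy.

For an optimal policy the last sum in \eqref{eq:sum} is therefore $o(T)$. The positive values of $r$ are bounded away from zero, which gives the converse. Finally, $I$ is increasing, so the passive set $\{s:I(s)\le W\}$ is an initial interval that grows with $W$.
\end{IEEEproof}

Summing a Bellman equation is the standard verification argument. Up to a shift by one, $x$ is the real-valued threshold used in \cite[Appendix~E]{tang} and, for AoI, in \cite{kadota}. The saving comes from starting with $x$ and writing $h$ by one formula on both sides of the threshold, so that no structure has to be proved beforehand.

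\subsection{Derivation of the Whittle's Index}
It remains to match \eqref{eq:index} with the expressions in \cite{tang}. Consider the policy that is active exactly when $s\ge\tau$, where $\tau\ge1$. Between deliveries it spends on average $m+\tau-1$ slots passive and $1/p$ slots active. Its average cost is thus $F(\tau,W)=F(\tau,0)+W\phi(\tau)$, with $\phi(\tau)=1/(1+p(m+\tau-1))$.

\begin{corollary}
For $s\ge1$,
\[
I(s)=\frac{F(s+1,0)-F(s,0)}{\phi(s)-\phi(s+1)}.
\]
With $b=\frac52-\frac1p-\frac1\lambda$, an optimal threshold for $W\ge0$ is
\[
\max\Big\{1,\Big\lfloor b+\sqrt{b^2+\tfrac{2}{p}\big(W+(1-m)(1-p)\big)}\Big\rfloor\Big\}.
\]
\end{corollary}
\begin{IEEEproof}
At $W=I(s)$ the thresholds $s$ and $s+1$ are both optimal, so their costs agree. For the second claim, let $y$ be the larger root of the quadratic obtained by equating the right side of \eqref{eq:index} to $W$. The least $s\ge1$ with $I(s)>W$ is $\max\{1,\lfloor y+1\rfloor\}$, which is the displayed number.
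\end{IEEEproof}
These are the index and the threshold of \cite{tang}. The threshold is truncated at $1$ because transmitting in state $0$ has no effect.

\section{Conclusions}
The AoS lower bound of \cite{tang} reduces to inequality \eqref{eq:key}. The threshold structure, indexability and the index reduce to identity \eqref{eq:id}. The switching structure of the discounted optimal policy holds for two users and for a user with the best channel, but can fail with four users, even for AoI. We do not know whether it always holds with three users.

\appendices
\section{Proof of Lemma \ref{le:two}}\label{ap:two}
Let $\theta=1-p_1/p_2$. For $i\le i'$ write $\Delta v(k)=v(i',k)-v(i,k)$. We show that every iterate $v$ satisfies
\begin{equation}\label{eq:inv}
\theta\,\Delta v(k')\le\Delta v(k)\le\Delta v(k')\quad(i\le i',\ k\le k').
\end{equation}
The left inequality corresponds to the probabilistic supermodularity of \cite[Lemma~3]{chen}. The right one is ordinary supermodularity.

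Both hold for $v=0$. Assume them for $v$, write $K_a$ for $K_av$, and let $d(k)=v(\widehat{i'},k)-v(\widehat{i},k)$. Then
\begin{align*}
\Delta K_1(k)&=\E[(1-p_1)d(\hat k)],\\
\Delta K_2(k)&=\E[(1-p_2)d(\hat k)+p_2d(\Lambda_2)].
\end{align*}
Both are nondecreasing in $k$. Since $\Lambda_2\le\hat k\le\widehat{k'}$ and $p_2\theta=p_2-p_1$, \eqref{eq:inv} gives
\begin{equation}\label{eq:K}
\theta\,\Delta K_2(k')\le\Delta K_1(k)\le\Delta K_2(k).
\end{equation}
Let $M=\min\{K_1,K_2\}$. Then $\Delta K_1\le\Delta M\le\Delta K_2$, so $M$ satisfies the left inequality of \eqref{eq:inv}.

For the right inequality, let actions $a$ and $a'$ attain $M$ at $(i,k)$ and $(i',k')$ respectively. If $(a,a')\ne(2,1)$, then
\[
\Delta M(k)\le\Delta K_a(k)\le\Delta K_{a'}(k')\le\Delta M(k').
\]
If $(a,a')=(2,1)$, supermodularity of $K_2$ and Lemma~\ref{le:mono} give
\begin{align*}
M(i,k')-M(i,k)&\le K_2(i,k')-K_2(i,k)\\
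&\le K_2(i',k')-K_2(i',k)\\
&\le K_1(i',k')-K_1(i',k)\\
&\le M(i',k')-M(i',k),
\end{align*}
which is the same inequality. Adding $C$ adds one nonnegative constant to all the increments, so $C+\alpha M$ satisfies \eqref{eq:inv}. In the limit so does $V_\alpha$, and the right inequality of \eqref{eq:K} is the lemma. \hfill\IEEEQED

\section{Proof of Proposition \ref{pr:counter}}\label{ap:counter}
User $4$ will have a very poor channel and a very large age, so that its age acts as a charge on the other three users. These three are heading for a collision, which is avoided by delaying either user $1$ or both users $2$ and $3$. A higher charge favors delaying two users, and user $1$ is then served at once.

\subsection{Reduction to Three Users}
The \emph{charged problem} is the discounted problem for users $1,2,3$ with one-step cost $\sum_{i\le3}(s_i+Wu_i)$ and at most one transmission per slot. It suffices to find a state and charges $0<W<W'$ such that idling is the only optimal action under $W$ and is not optimal under $W'$.

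To see this, add a user with $p_4=\varepsilon$ and initial age $\lceil W/\eta\rceil$, where $\eta=\alpha\varepsilon/(1-\alpha)$. We have
\[
\E[s_4(t+1)]=\E[s_4(t)]+1-\varepsilon\E[u_4(t)s_4(t)],
\]
so its discounted age is a constant minus $\eta\sum_t\alpha^t\E[u_4(t)s_4(t)]$. A success before slot $t$ has probability at most $\varepsilon t$, so $\E|\eta s_4(t)-W|=O(\varepsilon(t+1))$. Uniformly over policies, four times the total cost is therefore a constant plus
\[
\sum_t\alpha^t\,\E\Big[\sum_{i\le3}s_i(t)+W(1-u_4(t))\Big]+O(\varepsilon).
\]
Thus action $4$ plays the role of idling, and action $0$ is idling at the extra cost $W$. The same holds with $W'$ in place of $W$. Once all other parameters are fixed, the strict preferences carry over for small $\varepsilon$, and $\lceil W'/\eta\rceil>\lceil W/\eta\rceil$.

\subsection{Discounted Form of Lemma \ref{le:id}}
For one user with $\lambda=1$, let
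\[
\kappa=\frac{\alpha p}{1-\alpha+\alpha p}\le\alpha,\qquad S(x)=\sum_{k\ge1}\alpha^k(x-k)^+,
\]
and define $x$ by
\begin{equation}\label{eq:W}
W=\kappa\,(x+pS(x)).
\end{equation}
Put $D(s)=\kappa[x-s+p\sum_{k>s}\alpha^{k-s}(x-k)^+]$ and $h(s+1)=(W-D(s))/(\alpha p)$. Then $h(1)=0$, and for $s\ge1$,
\[
\alpha h(s+1)-h(s)=\text{const}+(1-\kappa)(x-s)+\kappa(x-s)^+.
\]
Hence $s+Wu+\alpha\E[h(s')]-h(s)$ is a constant plus the \emph{regret}
\[
r(s,u)=\kappa(s-x)^++uD(s)\ge0.
\]
By telescoping, the charged problem amounts to minimizing the expected discounted regret of the three users.

\subsection{Choice of Parameters}
Let the integer $P$ tend to infinity, and set
\[
\beta=P^{-1/2},\quad\alpha=\beta^{1/P},\quad\delta=\beta/5,\quad L=\frac1{1-\alpha}.
\]
Then $L\to\infty$ and $L=o(P)$. For $x=P+O(1)$, the slope of $S$ is $\sum_{1\le k<x}\alpha^k\sim L$, and $S(x)\sim PL$ because $\sum_kk\alpha^k\le L^2$. Take
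\begin{align*}
(P_1,P_2,P_3)&=(P,\,P-2,\,P-3),\\
(x_1,x_2,x_3)&=(P_1-3\delta,\,P_2,\,P_3-4\delta).
\end{align*}
Let $p_3=1$ and $W=\alpha(x_3+S(x_3))$. For $i=1,2$, the intermediate value theorem gives $p_i\in(0,1)$ such that $(p_i,x_i)$ satisfies \eqref{eq:W}. Since $\kappa\le\alpha$,
\[
(1-p_i)S(x_i)\le x_i-x_3+S(x_i)-S(x_3)=O(L).
\]
So $1-p_i=O(1/P)=O(\beta^2)$ and $\kappa_i\to1$. Let $W'=W+2\delta L$. By \eqref{eq:W}, this raises each $x_i$ by $2\delta+o(\delta)$.

Up to $o(\delta)$, the regrets of users $1,2,3$ at ages $P_1,P_2,P_3$ are
\[
\begin{array}{c|cc}
&\text{passive}&\text{active}\\\hline
W&(3\delta,\,0,\,4\delta)&(0,\,0,\,0)\\
W'&(\delta,\,0,\,2\delta)&(0,\,2\delta,\,0).
\end{array}
\]
Waiting below age $P_i$ and transmitting above it cost nothing. Call the opposite decisions \emph{violations}. Each costs at least $1-o(1)$, so a violation by slot $P+1$ has discounted cost at least $5\delta-o(\delta)$.

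The initial state is $(P,P-4,P-6)$. The users thus reach the ages $P_i$ in slots $0$, $2$ and $3$.

\subsection{Upper Bounds}
Under $W$, serve users $1,2,3,2,3,1$ in slots $1$, $2$, $3$, $P$, $P+1$, $P+2$. Under $W'$, serve users $1,2,3,1,2,3$ in slots $0$, $3$, $4$, $P$, $P+1$, $P+2$. Idle in the other slots. If all six transmissions succeed, no violation occurs, and the regrets through slot $P+2$ are $3\delta+o(\delta)$ and $2\delta+o(\delta)$ respectively.

After the first failure or the sixth success, serve the users with $s_i>P_i$ first come, first served, each until success. A user's delay beyond age $P_i$ is then at most a constant plus three geometric service times. Its regret is at most quadratic in this delay, and so has mean $O(1)$ per delivery. Deliveries to one user are at least $P-3$ slots apart, so this phase costs $O(1)$.

A failure among the six transmissions has probability $O(\beta^2)$. Without one, no further regret arises before slot $2P-3$, where the discount is $O(\beta^2)$. The last phase therefore adds only $o(\delta)$. The optimal regret is thus at most $3\delta+o(\delta)$ under $W$ and at most $2\delta+o(\delta)$ under $W'$.

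\subsection{Lower Bounds}
Fix a first action and a deterministic optimal continuation. Follow the path on which every transmission succeeds, up to the first violation or slot $P+1$, whichever comes first. At most six transmissions precede that point, so the path has probability $1-o(1)$. If it contains a violation, the regret is at least $5\delta-o(\delta)$. Suppose it contains none. Then user $2$ is served in slot $2$ or $3$, and user $3$ in slot $3$ or $4$.

Under $W$, suppose the first action is a transmission, which must be to user $1$. If user $3$ were served in slot $3$, then user $2$ would be served in slot $2$. All three users would reach the ages $P_i$ again in slot $P$, and would have to be served in the two slots $P$ and $P+1$. This is impossible. So user $3$ waits in slot $3$, and the regret is at least $4\delta-o(\delta)$. For large $P$, idling is therefore the only optimal first action.

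Under $W'$, suppose the first action is to idle. Up to $o(\delta)$, this costs $\delta$. In addition, either user $2$ is served in slot $2$ or user $3$ waits in slot $3$, and each costs $2\delta$. The regret is at least $3\delta-o(\delta)$, so idling is not optimal for large $P$. \hfill\IEEEQED

\end{document}
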